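\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\renewcommand{\theenumi}{\alph{enumi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\EH}{\mathsf{E}_H}
\newcommand{\PH}{\mathsf{P}_H}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\WH}{\mathcal{W}_H}
\newcommand{\BH}{\mathcal{B}_H}
\newcommand{\gG}{\gamma_{\mathrm G}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Sharp ensemble sizes for approximate control variate estimators:\\ The case of finite-valued models}
\author{Claude}
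\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble control variate estimators learn their weights from $K$ batches of $n$ samples. If the batch means are Gaussian, then $M$ low-fidelity models with squared multiple correlation $R^2$ reduce the variance once $K>M/R^2+2$. The central limit theorem has been invoked to extend such bounds to other models as $n\to\infty$. We determine how far this extension holds for models with finitely many values. (1)~For Lebesgue-almost every model with $D+1\ge M+2$ values, the classical estimator and the ACV-MF estimator with equal sample ratios reduce the variance in the limit exactly when $K>\max(2M+1,\,M/R^2+2)$. For $M+3\le K\le 2M$, their variance relative to Monte Carlo grows like $n^{D(2M+1-K)/2}$ up to logarithmic factors, so the variance itself tends to infinity as samples are added. (2)~No value of $K$ works for all models. For one low-fidelity model with three values whose gaps have irrational ratio, the critical value of $K$ is one plus the irrationality exponent of that ratio. We also show that discarding the weights when the sample covariance has an eigenvalue below $n^{-2}$ restores the Gaussian limit, for all $K\ge M+3$ and all nondegenerate models with finite moments of every order.
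\end{abstract}

{\small\textbf{Keywords.} multi-fidelity, approximate control variates, batch means, lower bounds, Diophantine approximation}

\section{Introduction}

This paper proves a sharp lower bound on the number of ensembles needed by control variate estimators with estimated weights. Control variates (CV) reduce the variance of a Monte Carlo estimate of a high-fidelity mean by using correlated low-fidelity models. Approximate control variates (ACV)~\cite{GGEJ} do the same when the low-fidelity means must also be estimated. In both cases the best weights depend on covariances that are rarely known, and the error made in estimating them can cancel the gain.

The classical analysis of this effect assumes Gaussian outputs. With $M$ controls and $K$ independent observations, estimating the weights multiplies the optimal variance by $(K-2)/(K-M-2)$~\cite{LW}. A standard remedy for non-Gaussian outputs is to average them over batches first~\cite{Nelson89,Nelson90}. Pham and Gorodetsky~\cite{PG} brought this approach to the ACV. They average $K$ estimators, each built from $n$ high-fidelity samples, and give conditions on $K$ that guarantee variance reduction. For the CV the condition is
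\begin{equation}\label{e:PG}
K>\max\bigl(M+2,\;M/R^2+2\bigr).
\end{equation}
Their theorems assume Gaussian batch means. They add that, by the central limit theorem, the results are asymptotically valid for models with finite mean and variance~\cite[Section~3]{PG}.

Later work has studied the cost of unknown covariances in several ways. Adaptive rules for ending pilot sampling are given in~\cite{Xu,Coons}. Experiments in~\cite{Stanley} show that flexible multi-fidelity estimators can have very large variance when pilot samples are few. An exact variance formula without Gaussianity is derived in~\cite{Mani} for one control whose variance is known, so that no random matrix is inverted. Bounds on the expected risk of least squares~\cite{Mourtada} do handle this inverse, under a small-ball condition that excludes atoms. To our knowledge, no earlier result determines how many ensembles are needed for the Gaussian variance formula to hold in the limit for discrete outputs.

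The central limit theorem does not answer this question, because convergence in distribution does not imply convergence of variances. We answer it for almost every model with finitely many output values. Such outputs arise from finite sets of input scenarios, from resampling stored simulations, and from failure indicators with piecewise constant importance weights. Our main results concern the CV estimator and the ACV-MF estimator with equal sample ratios, as $n\to\infty$:
\begin{enumerate}
\item[1.] Theorem~\ref{t:main} and Corollary~\ref{c:bound}: for almost every model with a given number (at least $M+2$) of values, the term $M+2$ in~\eqref{e:PG} must be replaced by $2M+1$. The resulting condition is necessary and sufficient. We also find the rate of divergence for $M+3\le K\le2M$.
\item[2.] Theorems~\ref{t:baire} and~\ref{t:one}: on a dense set of such models no $K$ suffices. For $M=1$ and rationally independent gaps between the low-fidelity values, a Diophantine exponent gives the critical $K$.
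\end{enumerate}
Two further results show how the divergence can be avoided:
\begin{enumerate}
\item[1.] Theorem~\ref{t:IS}: for almost every such model, the ACV-IS estimator attains its own Gaussian limit for all $K\ge4$, whatever the value of $M$.
\item[2.] Theorem~\ref{t:safe}: an eigenvalue test restores the Gaussian limit for all $K\ge M+3$ and all nondegenerate models with finite moments of every order.
\end{enumerate}

The proofs turn on how close a rational subspace can come to meeting a given real subspace. This type of problem was introduced by Schmidt~\cite{Schmidt67}; see~\cite{Mosh,Joseph} for results on the smallest angle between the subspaces, and~\cite{PY} for approximation in all angles at once. We need estimates at the critical rate and at every scale, and we prove them directly. The tools are standard in metric number theory: second moments, Cassels' lemma~\cite{Cassels}, and a spectral gap, used in the spirit of~\cite{GGN}. Diophantine properties of atoms are also known to govern the error term in the central limit theorem~\cite{Bobkov,DF}. Here they govern the leading term of the variance.

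Section~\ref{s:background} defines the estimators and the class of models. Section~\ref{s:main} states the main results. Section~\ref{s:one} treats a single low-fidelity model and gives the two remedies. Section~\ref{s:examples} contains examples and Section~\ref{s:conclusions} concludes. The longer proofs are in the appendices.

\section{Background}\label{s:background}

Let $Y_0$ be the output of the high-fidelity model and let $Y_1,\dots,Y_M$ be the low-fidelity outputs, with means $\mu_i$. The goal is to estimate $\mu_0$. We always assume that the model is \emph{nondegenerate}, meaning that $(Y_0,\dots,Y_M)$ has a finite, nonsingular covariance matrix. Let $R^2$ be the squared multiple correlation between $Y_0$ and $(Y_1,\dots,Y_M)$. We write $|\cdot|$ for the Euclidean norm and $\sigma_k(\cdot)$ for the $k$th largest singular value.

\subsection{Ensemble estimators}

We use the three estimators of~\cite{PG}. Draw $K\ge2$ independent batches of $n$ independent samples, and let $\Q_n^{(j)}(Y_i)$ be the mean of $Y_i$ over batch $j$. From these $K$ observations compute the sample covariance matrix $\hat C$ of the low-fidelity batch means, their vector $\hat c$ of sample covariances with the high-fidelity batch mean, and the sample variance $\hat s_0$ of the latter. The estimator of type $e$ is
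\[
\bar\Q^e=\bar\Q_n(Y_0)+\sum_{i=1}^M\hat\alpha_i\bigl(\bar\Q_n(Y_i)-\bar\mu_i^e\bigr),\qquad \bar\Q_n(Y_i)=\frac1K\sum_{j=1}^K\Q_n^{(j)}(Y_i).
\]
For the CV, $\bar\mu_i^e=\mu_i$. For the ACV, $\bar\mu_i^e$ is the mean of $Y_i$ over the $nK$ samples above and $(r_i-1)nK$ extra samples. The ratios $r_i>1$ are fixed rational numbers, and $n$ ranges over the integers for which all $nr_i$ are integers. Table~\ref{tb:est} gives the weights. There $\circ$ is the Hadamard product, $F_{ii}=f_i$, and $F_{ij}=f_if_j$ for $i\ne j$. As in~\cite[Theorem~4]{PG}, ACV-MF always has equal ratios $r_i=r$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Estimator & Extra samples & $f_i$ & Weight $\hat\alpha$\\
\midrule
CV & none & $f=1$ & $-\hat C^{-1}\hat c$\\
ACV-MF & shared by all low-fidelity models & $f=1-1/r$ & $-\hat C^{-1}\hat c$\\
ACV-IS & independent for each model & $1-1/r_i$ & $-(\hat C\circ F)^{-1}(\operatorname{diag}(F)\circ\hat c)$\\
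\bottomrule
\end{tabular}
\caption{The ensemble estimators.}\label{tb:est}
\end{table}

If the matrix to be inverted is singular, we set $\hat\alpha=0$. Our divergence results do not depend on this convention. The quantity of interest is the variance relative to Monte Carlo with the same high-fidelity samples,
\[
\gamma_n^e=\frac{\Var[\bar\Q^e]}{\Var[Y_0]/(nK)}.
\]

\subsection{The Gaussian benchmark}

Let $\gG^e$ be the value of $\gamma_n^e$ for Gaussian outputs with the same covariance matrix. It does not depend on $n$. For the CV and ACV-MF with $K\ge M+3$,
\begin{equation}\label{e:gauss}
\gG^e=1-fR^2+f(1-R^2)\frac{M}{K-M-2},\qquad\text{so}\qquad \gG^e<1\iff (K-2)R^2>M.
\end{equation}
This is the classical formula for regression estimators~\cite{LW,Cochran}. To recall its proof, let $C$ be the low-fidelity covariance matrix and $\alpha^*$ the optimal weight. The weight $\hat\alpha$ is independent of the sample means, so
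\[
\gG^e=1-fR^2+f\,\E[(\hat\alpha-\alpha^*)\T C(\hat\alpha-\alpha^*)]/\Var[Y_0].
\]
Conditioning on the low-fidelity data turns the last term into $f(1-R^2)\E\operatorname{tr}S^{-1}$, where $S$ is a standard $M\times M$ Wishart matrix with $K-1$ degrees of freedom. This gives~\eqref{e:gauss}, and it gives $\gG^e=\infty$ for $K\in\{M+1,M+2\}$. (The ACV-MF expression in~\cite[Theorem~4]{PG} has $1-fR^2$ in place of $1-R^2$ in the last term, and so is an upper bound on~\eqref{e:gauss}.)

\subsection{Target setting: finite-valued models}

Suppose that $(Y_0,\dots,Y_M)$ takes values $y_0,\dots,y_D\in\R^{M+1}$ with positive probabilities $\pi_0,\dots,\pi_D$. Let
\[
A=[\,y_1-y_0,\dots,y_D-y_0\,]\in\R^{(M+1)\times D}.
\]
Denote its rows by $\ell_0,\dots,\ell_M$, and let $L$ be the matrix with rows $\ell_1,\dots,\ell_M$. Nondegeneracy means that $A$ has rank $M+1$, so $D\ge M+1$. The ratio $\gamma_n^e$ depends on the values only through $A$.

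The phrase \emph{almost every model} refers to Lebesgue measure on $A$. Our exceptional sets do not depend on $K$, the $r_i$ or the $\pi_s$. In particular, if the $y_s$ are drawn independently from any law with a density, then statements about almost every model hold with probability one.

We write $\lesssim$ and $\gtrsim$ for inequalities up to positive constants, and $c$ for a positive constant that may change from line to line. Constants may depend on $M$, $D$, $K$, the $r_i$, the $\pi_s$, and on $A$ when $A$ is held fixed.

\section{Ensemble estimators for finite-valued models}\label{s:main}

Our first theorem gives the behavior of the variance in the whole range $K\ge M+3$ in which the Gaussian variance is finite.

\begin{theorem}\label{t:main}
Let $M\ge1$, $D\ge M+1$, $K\ge M+3$ and $e\in\{\text{CV},\text{ACV-MF}\}$. For almost every model with $D+1$ values, the following hold as $n\to\infty$.
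\begin{enumerate}
\item If $K\ge2M+2$, then $\gamma_n^e\to\gG^e$.
\item If $K=2M+1$, then $\limsup\gamma_n^e=\infty$ and $\gamma_n^e=O(\log^6n)$.
\item If $K\le2M$, then there is $b=b(M,D)$ such that, for all large $n$,
\[
n^{D(2M+1-K)/2}(\log n)^{-b}\le\gamma_n^e\le n^{D(2M+1-K)/2}(\log n)^{b}.
\]
\end{enumerate}
\end{theorem}

In case (c) we have $M\ge3$ and $D\ge4$, so the exponent is at least $2$. Hence $\Var[\bar\Q^e]\to\infty$, although all outputs are bounded.

The proof rests on three propositions, for which we need some notation. Put $m=K-1$. Let $N_j\in\Z^D$ count the occurrences of $y_1,\dots,y_D$ in batch $j$, and let
\[
V=[\,N_2-N_1,\dots,N_K-N_1\,]\in\Z^{D\times m},\qquad J=I_m-\mathbf 1\mathbf 1\T/K .
\]
The sample covariance matrix of all $M+1$ batch means is $AVJV\T A\T/(mn^2)$. Thus, for a given model and estimator, $\hat\alpha$ is a function of $V$ alone. For the CV and ACV-MF it minimizes $|(\ell_0+\alpha\T L)VJ^{1/2}|$ when $LV$ has rank $M$. The eigenvalues of $J$ lie in $[1/K,1]$, so in that case
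\begin{equation}\label{e:alphabound}
|\hat\alpha|\le\sqrt K\,|\ell_0V|/\sigma_M(LV).
\end{equation}

For $H\ge1$ let $\BH=\Z^D\cap[-H,H]^D$. We write $\PH$ and $\EH$ for probability and expectation when the columns of $V$ are independent and uniform on $\BH$. We call $H$ \emph{dyadic} if $H\in\{2,4,8,\dots\}$. Let $\WH$ be the set of $M$-dimensional subspaces spanned by vectors of $\BH$. If $L$ is injective on an $M$-dimensional subspace $W$, define $\alpha_W\in\R^M$ by
\[
(\ell_0+\alpha_W\T L)v=0\quad\text{for all }v\in W .
\]
For the CV and ACV-MF, $\hat\alpha=\alpha_W$ whenever the columns of $V$ span such a $W$. Finally, let $a(H)$ be the maximum of $|\alpha_W|$ over those $W\in\WH$ for which it is defined.

The first proposition reduces the variance to these arithmetic quantities.

\begin{proposition}\label{p:reduce}
Fix a nondegenerate finite-valued model.
\begin{enumerate}
\item For the CV and ACV-MF with $K\ge M+1$, we have $\gamma_n^e\gtrsim n^{-Dm/2}a(\sqrt n)^2$ for all large $n$.
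\item For all three estimators, $\gamma_n^e\lesssim1+\sum_H \exp(-cH^2/n)\,\EH|\hat\alpha|^2$, where the sum is over dyadic $H\ge\sqrt n$.
\item For all three estimators, $\gamma_n^e\to\gG^e<\infty$ provided that, along dyadic $H$,
\begin{equation}\label{e:UI}
\lim_{T\to\infty}\limsup_{H\to\infty}\EH\bigl[|\hat\alpha|^2;\,|\hat\alpha|>T\bigr]=0 .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:reduce}.\end{proof}

A rough count explains the threshold. There are about $H^{MD}$ subspaces in $\WH$. For a random model each $\alpha_W$ has a Cauchy tail, so the largest should have size $H^{MD}$. A single matrix $V$ has probability about $H^{-Dm}$. The largest weight therefore contributes about $H^{D(2M-m)}$ to the second moment. The next two propositions make this count rigorous.

\begin{proposition}\label{p:upper}
Let $M\ge2$ and $D\ge M+1$, and let $\hat\alpha$ be the CV weight. For almost every $A$, condition~\eqref{e:UI} holds if $m\ge2M+1$, and $\EH|\hat\alpha|^2\lesssim H^{D(2M-m)}\log^6H$ for dyadic $H$ if $M+2\le m\le2M$.
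\end{proposition}
\begin{proof}See Appendix~\ref{a:upper}.\end{proof}

\begin{proposition}\label{p:lower}
Let $M\ge2$ and $D\ge M+1$. There is $b=b(M,D)$ such that, for almost every $A$, we have $a(H)\ge H^{MD}(\log H)^{-b}$ for all large $H$, and $\limsup_{H\to\infty}a(H)/H^{MD}=\infty$.
\end{proposition}
\begin{proof}See Appendix~\ref{a:lower}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $M\ge2$. Proposition~\ref{p:upper} and Proposition~\ref{p:reduce}b,c give the convergence and the upper bounds. Proposition~\ref{p:lower} and Proposition~\ref{p:reduce}a give the lower bounds. For the limit superior, choose an admissible $n\in[H^2,2H^2]$ and use that $a$ is nondecreasing. If $M=1$, only case (a) occurs, and it follows from Theorem~\ref{t:one}a below, since $\omega(\ell_1)=D-1$ almost everywhere.
\end{proof}

We obtain the exact replacement for~\eqref{e:PG}.

\begin{corollary}\label{c:bound}
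Let $D\ge M+1$, $K\ge2$ and $e\in\{\text{CV},\text{ACV-MF}\}$. For almost every model with $D+1$ values and $R^2\ne0$,
\[
\limsup_{n\to\infty}\gamma_n^e<1\iff K>\max\bigl(2M+1,\;M/R^2+2\bigr).
\]
\end{corollary}
\begin{proof}
For $K\ge M+3$, combine Theorem~\ref{t:main} with~\eqref{e:gauss}. For $K\le M$, the matrix $\hat C$ is singular and $\gamma_n^e=1$. For $K\in\{M+1,M+2\}$, the normalized error converges in law to a variable of infinite variance (see Appendix~\ref{a:reduce}), so $\gamma_n^e\to\infty$ by Fatou's lemma.
\end{proof}

The exceptional set cannot be removed by taking more ensembles.

\begin{theorem}\label{t:baire}
Let $D\ge M+1$ and $e\in\{\text{CV},\text{ACV-MF}\}$. There is a dense $G_\delta$ set of matrices $A$ for which $\limsup_n n^{-k}\gamma_n^e=\infty$ for every $k$ and every $K\ge M+1$.
\end{theorem}
\begin{proof}
Let $\mathcal O_j$ be the set of full-rank $A$ such that $a(H)>H^j$ for some integer $H\ge j$. This set is open. To see that it is dense, take a rational $A$ of full rank. There is a rational $M$-dimensional subspace $W$ that $A$ maps onto the hyperplane $\{x_1=0\}$ of $\R^{M+1}$, with coordinates numbered from $0$. Replacing $\ell_1$ by $\ell_1+t\ell_0$ gives $\alpha_W=(-1/t,0,\dots,0)\T$. The perturbed matrix therefore lies in $\mathcal O_j$ for all small $t\ne0$. By Baire's theorem $\bigcap_j\mathcal O_j$ is dense, and Proposition~\ref{p:reduce}a gives the claim on this set.
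\end{proof}

\section{One low-fidelity model and two remedies}\label{s:one}

The importance sampling estimators in~\cite{PG} use a single low-fidelity model. They are the estimators above, applied to outputs multiplied by a density ratio. For $M=1$ we can go beyond almost every model and compute the threshold from the low-fidelity values.

\subsection{The threshold for one low-fidelity model}

Let $\ell\in\R^D$ have rationally independent entries. Its Diophantine exponent $\omega(\ell)$ is the supremum of all $w$ such that $|\ell v|\le|v|^{-w}$ for infinitely many $v\in\Z^D$. Always $\omega(\ell)\ge D-1$. Equality holds for almost every $\ell$, and also when the entries are algebraic~\cite{SchmidtBook}.

\begin{theorem}\label{t:one}
Let $M=1$, $D\ge2$ and $e\in\{\text{CV},\text{ACV-MF}\}$. Suppose that the entries of $\ell_1$ are rationally independent, and put $K^*=1+2(\omega(\ell_1)+1)/D\in[3,\infty]$.
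\begin{enumerate}
\item If $K>K^*$, then $\gamma_n^e\to\gG^e$ for every $\ell_0$ that is not a multiple of $\ell_1$.
\item If $2\le K<K^*$, then $\limsup\gamma_n^e=\infty$ for every $\ell_0$ outside a certain linear hyperplane containing $\ell_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose $w>\omega(\ell_1)$ with $mD/(w+1)>2$. Then $|\ell_1v|\gtrsim|v|^{-w}$ for all nonzero $v\in\Z^D$. Let $t\le1$, and suppose that $\Gamma=\{v\in\BH:|\ell_1v|\le tH\}$ has $\nu\ge2$ points. Enclose $\Gamma$ in a box with one side of length $O(tH)$ along $\ell_1$ and the other sides of length $O(H)$. Cut each side into $k$ equal parts, where $k$ is the largest integer with $k^D<\nu$. Two points of $\Gamma$ share a cell, and their difference $v$ satisfies $|v|\lesssim H/k$ and $|\ell_1v|\lesssim tH/k$. Hence $(k/H)^{w+1}\lesssim t$, and $\nu\le(2k)^D\lesssim t^{D/(w+1)}H^D$.

If $0<|\ell_1V|\le tH$, then all columns of $V$ lie in $\Gamma$ and one of them is nonzero. Therefore
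\begin{equation}\label{e:onerow}
\PH\bigl(0<|\ell_1V|\le tH\bigr)\lesssim t^{mD/(w+1)}\qquad(0<t\le1).
\end{equation}
The exponent exceeds $2$, so~\eqref{e:alphabound} gives~\eqref{e:UI}. Now apply Proposition~\ref{p:reduce}c.

(b) Choose $0<w<\omega(\ell_1)$ with $2(w+1)>Dm$. There are integer vectors $v_k$ with $|v_k|\to\infty$ and $0<|\ell_1v_k|\le|v_k|^{-w}$. Pass to a subsequence along which $v_k/|v_k|\to u$; then $\ell_1u=0$. If $\ell_0u\neq0$, then $a(|v_k|)\ge|\ell_0v_k|/|\ell_1v_k|\gtrsim|v_k|^{w+1}$ for large $k$. Proposition~\ref{p:reduce}a with $n\in[|v_k|^2,2|v_k|^2]$ gives $\gamma_n^e\gtrsim|v_k|^{2(w+1)-Dm}\to\infty$.
\end{proof}

The irrationality exponent $\iota(\theta)$ of an irrational number $\theta$ is the supremum of all $s$ such that $|\theta-j/k|<k^{-s}$ for infinitely many fractions $j/k$.

\begin{corollary}\label{c:three}
Consider a nondegenerate model with $M=1$ and three values, such that the ratio $\theta$ of the two entries of $\ell_1$ is irrational. For the CV and ACV-MF, $\gamma_n^e\to\gG^e$ if $K>\iota(\theta)+1$, and $\limsup\gamma_n^e=\infty$ if $2\le K<\iota(\theta)+1$.
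\end{corollary}
\begin{proof}
Here $D=2$ and $\omega(\ell_1)=\iota(\theta)-1$. The exceptional hyperplane consists of the multiples of $\ell_1$.
\end{proof}

\subsection{Remedies}

The Hadamard product in the ACV-IS weight acts as a ridge penalty. As a result, the threshold for this estimator does not grow with $M$.

\begin{theorem}\label{t:IS}
Let $D\ge M+1$ and $K\ge4$, and fix the ratios $r_i>1$. For almost every model with $D+1$ values, the ACV-IS estimator satisfies $\gamma_n^e\to\gG^e<\infty$.
\end{theorem}
\begin{proof}
When $\hat C\circ F$ is nonsingular, $\hat\alpha$ minimizes the sample variance of $\Q_n^{(j)}(Y_0)+\sum_if_i\alpha_i\Q_n^{(j)}(Y_i)$ plus the penalty $\sum_if_i(1-f_i)\hat C_{ii}\alpha_i^2$. Comparison with $\alpha=0$ gives $f_i(1-f_i)\hat C_{ii}\hat\alpha_i^2\le\hat s_0$. Hence $|\hat\alpha_i|\lesssim|\ell_0V|/|\ell_iV|$. Almost everywhere, $\omega(\ell_i)=D-1$ for every $i$. Since $m\ge3$, estimate~\eqref{e:onerow} then holds for each row with an exponent above $2$. This gives~\eqref{e:UI}.
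\end{proof}

For the other two estimators, one extra step suffices: compute the smallest eigenvalue of $\hat C$, and use plain Monte Carlo if it is too small. The next theorem is not restricted to finite-valued models.

\begin{theorem}\label{t:safe}
Consider any nondegenerate model whose outputs have finite moments of every order. Let $K\ge M+3$ and fix $\tau>0$. Modify the CV or ACV-MF estimator by setting $\hat\alpha=0$ whenever $\lambda_{\min}(\hat C)<\tau n^{-2}$. Then its variance ratio converges to~\eqref{e:gauss}.
\end{theorem}
\begin{proof}See Appendix~\ref{a:safe}.\end{proof}

\section{Analytical examples}\label{s:examples}

\subsection{Gaussian tail probability}

We take the first example of~\cite{PG}. The input $Z$ has the standard normal density $p$, and the high- and low-fidelity failure events are $\{Z>3\}$ and $\{Z>2.8\}$. Let the biasing density $q$ be proportional to $p$ on $(1.6,3]$ and to $\theta p$ on $(3,\infty)$, and let it vanish elsewhere. The choice $\theta=1$ is one of the densities used there. The two indicators, multiplied by $p/q$, take the values
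\[
(0,0),\qquad(0,h),\qquad(h/\theta,h/\theta),
\]
where $h$ is the normalizing constant. Corollary~\ref{c:three} applies for every irrational $\theta>0$.

For $\theta$ close to $1$ we have $R^2\approx0.516$, so~\eqref{e:PG} asks for $K\ge4$. If $\theta$ is an algebraic irrational, then $\iota(\theta)=2$, and $K=4$ does reduce the variance for large $n$. If $\iota(\theta)=10$, the variance ratio is unbounded for $K\le10$ and converges for $K\ge12$. If $\theta=1+\sum_{k\ge3}10^{-k!}$, it is unbounded for every $K$.

\subsection{A stored set of simulations}

Let $M=10$. Draw $D+1\ge12$ output vectors from a nondegenerate Gaussian law, store them, and sample uniformly from the stored set. With probability one, Theorem~\ref{t:main} applies to this model. Suppose that its squared correlation is about $0.9$. Then~\eqref{e:PG} accepts $K=14$, for which the Gaussian CV ratio is about $0.6$. The true ratio is $n^{7D/2+o(1)}$. The smallest number of ensembles that reduces the variance in the limit is $K=22$.

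\section{Conclusions}\label{s:conclusions}

For almost every model with a given number (at least $M+2$) of values, the ensemble CV and ACV-MF estimators have a finite Gaussian limiting variance from $K=2M+2$ on, whereas Gaussian outputs need only $K=M+3$. In between, the variance ratio is unbounded in the batch size. Thus the restriction to Gaussian batch means in~\cite{PG} cannot be removed by the central limit theorem alone.

The divergence is caused by rare events, and it does not affect convergence in distribution. A simulation with few replications is therefore likely to miss it. Our results hold for a fixed model as $n\to\infty$, and they do not say at which batch size the growth begins. It would be useful to have such finite-sample bounds, to treat ACV-MF with unequal ratios, and to extend Theorem~\ref{t:one} to several low-fidelity models.

\appendix
\numberwithin{equation}{section}

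\section{Useful estimates for random matrices}\label{a:tools}

\begin{lemma}\label{l:small}
Let $1\le k\le m$ be any integers and let $t>0$.
\begin{enumerate}
\item If $G$ is a $k\times m$ standard Gaussian matrix, then $\Prob(\sigma_k(G)\le t)\lesssim t^{m-k+1}$.
\item If $P$ is a fixed $k\times D$ matrix of rank $k$, then $\PH(\sigma_k(PV)\le tH)\lesssim(t+1/H)^{m-k+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\sigma_k(G)\le t$, then some row lies within $\sqrt k\,t$ of the span of the other rows. Each such distance has the $\chi_{m-k+1}$ law, which proves (a). For (b), add to $V$ a matrix $U$ of independent uniform variables on $[-\frac12,\frac12]$. This changes $\sigma_k(PV)$ by $O(1)$. The density of $(V+U)/H$ is at most a constant times the standard Gaussian density. The product of $P$ with a standard Gaussian matrix has the law of $(PP\T)^{1/2}G$, so (a) applies.
\end{proof}

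The next two bounds have no term $1/H$. They hold at arbitrarily small scales.

\begin{lemma}\label{l:slab}
Let $W\in\WH$ and $\Gamma=\{v\in\BH:\dist(v,W)\le tH\}$. If $\Gamma\not\subset W$, then $\#\Gamma\lesssim tH^D$, uniformly in $W$.
\end{lemma}
\begin{proof}
We may assume $t\le1$. Any point of $\Gamma\setminus W$ has an integer multiple $z$ with $2tH<\dist(z,W)\le3tH$. For each integer $0\le j\le1/t$, subtract from $jz$ an integer combination of vectors of $\BH$ spanning $W$, so that the result $z_j$ has norm $O(H)$. The sets $z_j+\Gamma$ are disjoint, because their projections onto $W^\perp$ are disjoint. They all lie in a ball containing $O(H^D)$ integer points.
\end{proof}

\begin{lemma}\label{l:rank}
If $m>M$, then $\PH(0<\sigma_{M+1}(V)\le tH)\lesssim t^{m-M}$ for all $t>0$.
\end{lemma}
\begin{proof}
Choose $M$ columns of $V$ that span the largest $M$-dimensional volume, and let $W$ be their span. By the Cauchy--Binet formula, this volume is $\gtrsim\sigma_1(V)\cdots\sigma_M(V)$. Any $M+1$ columns span a volume of at most $\sigma_1(V)\cdots\sigma_{M+1}(V)$. On the event in question, the other columns therefore lie within $O(tH)$ of $W$, and they do not all lie in $W$. Given the positions and values of the chosen columns, Lemma~\ref{l:slab} leaves $O((tH^D)^{m-M})$ choices for the others.
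\end{proof}

\section{Proof of Proposition~\ref{p:reduce}}\label{a:reduce}

Let $\mathcal E_n=\sqrt{nK}(\bar\Q^e-\mu_0)$, so that $\gamma_n^e=\Var[\mathcal E_n]/\Var[Y_0]$. Let $\zeta_i$ be $\sqrt{nK}$ times the error of the mean of $Y_i$ over its extra samples, with $\zeta=0$ for the CV. Then $\mathcal E_n$ is a fixed function of $\zeta$ and the variables $\sqrt n(\Q_n^{(j)}(Y_i)-\mu_i)$. This function is almost surely continuous under their Gaussian limit law. Hence, for every nondegenerate model, $\mathcal E_n$ converges in law to its counterpart for Gaussian outputs.

For a finite-valued model, put $\pi=(\pi_1,\dots,\pi_D)\T$ and $\xi=(nK)^{-1/2}\sum_j(N_j-n\pi)$. Then
\begin{equation}\label{e:error}
\mathcal E_n=\ell_0\xi+\sum_{i=1}^Mf_i\hat\alpha_i(\ell_i\xi-\zeta_i).
\end{equation}
The vector $\zeta$ is independent of the counts, and $\xi$ and $\zeta$ have bounded fourth moments. Stirling's formula and Pinsker's inequality give the standard multinomial bounds
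\begin{align}
\Prob(N_1=x)&\lesssim n^{-D/2}\exp(-c|x-n\pi|^2/n)&&\text{for all }x,\label{e:mup}\\
\Prob(N_1=x)&\gtrsim n^{-D/2}&&\text{for }\|x-n\pi\|_\infty\le2\sqrt n\text{ and large }n.\label{e:mlow}
\end{align}

(a) Let $W$ attain $a(\sqrt n)$. Let $V_0$ consist of $M$ vectors of $\mathcal B_{\sqrt n}$ spanning $W$, followed by zero columns. Let $\mathcal X$ be the set of integer $x$ with $\|x-n\pi\|_\infty\le\sqrt n$. By~\eqref{e:mlow}, $\Prob(N_1=x,V=V_0)\gtrsim n^{-DK/2}$ for $x\in\mathcal X$. On this event $\hat\alpha=\alpha_W$. So $\mathcal E_n$ equals $\sqrt{K/n}\,hx$ plus a term that depends on $\zeta$ but not on $x$, where $h=\ell_0+f\alpha_W\T L$.

A uniform point of $\mathcal X$ has independent coordinates with variances $\gtrsim n$. Hence $\sum_{x\in\mathcal X}(hx/\sqrt n-z)^2\gtrsim n^{D/2}|h|^2$ for every real $z$. Conditioning on $\zeta$ gives
\[
\E(\mathcal E_n-\E\mathcal E_n)^2\gtrsim n^{-Dm/2}|h|^2 .
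\]
Finally, $|h|\ge f\sigma_{M+1}(A)|\alpha_W|$.

(b, c) We have $\sum_j|N_j-n\pi|^2=n|\xi|^2+\operatorname{tr}(VJV\T)$. Apply~\eqref{e:mup} to each batch and sum over $N_1$ with $V$ fixed. For every function $\phi\ge0$ this gives
\[
\E\bigl[(1+|\xi|^2)\phi(V)\bigr]\lesssim n^{-Dm/2}\sum_{V\in\Z^{D\times m}}\exp(-c\|V\|^2/n)\,\phi(V)\lesssim\sum_{\text{dyadic }H\ge\sqrt n}\exp(-cH^2/n)\,\EH\phi .
\]
In the last step we grouped the matrices by the smallest dyadic $H\ge\sqrt n$ that bounds their entries, and absorbed the factor $(H/\sqrt n)^{Dm}$ into the exponential. By~\eqref{e:error}, for $T\ge1$,
\[
\E\bigl[\mathcal E_n^2;|\hat\alpha|>T\bigr]\lesssim\sum_{\text{dyadic }H\ge\sqrt n}\exp(-cH^2/n)\,\EH\bigl[|\hat\alpha|^2;|\hat\alpha|>T\bigr],\qquad
\E\bigl[\mathcal E_n^4;|\hat\alpha|\le T\bigr]\lesssim T^4 .
\]
Taking $T=1$ proves (b). The coefficients $\exp(-cH^2/n)$ have a bounded sum. So under~\eqref{e:UI} the sequence $\mathcal E_n^2$ is uniformly integrable, and convergence in law gives (c).\qed

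\section{Proof of Proposition~\ref{p:upper}}\label{a:upper}

Throughout, $m\ge M+2$, $H$ is dyadic, and the columns of $V$ lie in $\BH$. To prove statements about almost every $A$, we give $A$ independent standard Gaussian entries and write $\Prob_A$ and $\E_A$. We use the following consequence of Markov's inequality and the Borel--Cantelli lemma:
\begin{equation}\label{e:BC}
\text{if }U_H\ge0\text{ and }\E_AU_H\lesssim u_H,\text{ then }U_H=O(u_H\log^2H)\text{ for almost every }A.
\end{equation}

Let $X=H/\sigma_M(LV)$ if $LV$ has rank $M$, and $X=0$ otherwise. By~\eqref{e:alphabound}, $|\hat\alpha|\lesssim X$. Put $\kappa_k=H/\sigma_k(V)$. Suppose that $\rank V\ge k\ge M$, and let $O_k$ hold the first $k$ left singular vectors of $V$. Then $\sigma_M(LV)\ge\sigma_k(V)\sigma_M(LO_k)$, and $LO_k$ is standard Gaussian. Also $\sigma_1(V)\cdots\sigma_k(V)\ge1$, because $V$ has a nonzero integer minor of order $k$. With Lemma~\ref{l:small}a we obtain
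\begin{equation}\label{e:tailA}
\Prob_A(X>t)\lesssim(\kappa_k/t)^{k-M+1},\qquad\kappa_k\lesssim H^k .
\end{equation}
Take $k=M$ and $B=Dm+M+1$. By a union bound, the probability that $X>H^B$ for some $V$ is $O(1/H)$. Hence, for almost every $A$ and all large $H$,
\begin{equation}\label{e:poly}
X\le H^B\text{ for all }V,\qquad|\alpha_W|\le H^{B+1}\text{ for all }W\in\WH .
\end{equation}
Here we used that $L$ is almost surely injective on every rational subspace of dimension $M$. We split the second moment into three parts.

\paragraph{Moderate weights.} By Lemma~\ref{l:small}b, $\PH(X>t)\lesssim t^{-3}$ for $1\le t\le H$. Thus, for $T\ge1$,
\begin{equation}\label{e:part1}
\EH[X^2;T<X\le H]\lesssim1/T .
\end{equation}

\paragraph{Large weights with $\rank V>M$.} Let $I_H=\EH[X^2;\,H<X\le H^B,\ \rank V>M]$. We claim that, for almost every $A$,
\begin{equation}\label{e:part2}
I_H=O(\log^4H),\qquad\text{and}\qquad I_H\to0\ \text{ if }m\ge M+3 .
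\end{equation}
If $D=M+1$, then $X\le\kappa_{M+1}/\sigma_M(L)$. Lemma~\ref{l:rank} gives $\PH(X>t,\rank V>M)\lesssim t^{-(m-M)}$, and the claim follows by integration.

Let $D\ge M+2$. Call $V$ good if $\kappa_{M+2}\le H^{1/4}$. For good $V$, \eqref{e:tailA} with $k=M+2$ gives $\E_A[X^2;X>H]\lesssim H^{-1/4}$. Call $V$ bad if it has rank above $M$ and is not good. For bad $V$, \eqref{e:tailA} with $k=M+1$ gives $\E_A[X^2;H<X\le H^B]\lesssim\kappa_{M+1}^2\log H$. Lemma~\ref{l:small}b, applied to the first $M+2$ rows of $V$, gives $\PH(\text{bad})\lesssim H^{-1/4}$. Together with Lemma~\ref{l:rank},
\[
\EH[\kappa_{M+1}^2;\text{bad}]\lesssim\int_0^{O(H^{M+1})}t\min\bigl(H^{-1/4},t^{-(m-M)}\bigr)\,dt\lesssim
\begin{cases}\log H,&m=M+2,\\ H^{-1/12},&m\ge M+3.\end{cases}
\]
So $\E_AI_H\lesssim\log^2H$ in the first case and $\E_AI_H\lesssim H^{-1/12}\log H$ in the second. Now~\eqref{e:BC} gives~\eqref{e:part2}.

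\paragraph{Matrices of rank $M$.} For $W\in\WH$ let $\nu_W=\#(W\cap\BH)$. Some projection onto $M$ coordinates is injective on $W$, so $\nu_W\le(2H+1)^M$. Moreover,
\begin{equation}\label{e:nusum}
\sum_{W\in\WH}\nu_W^M\lesssim H^{MD}.
\end{equation}
To see this, let $W_1$ be a proper subspace of $W$. Then $(W\setminus W_1)\cap\mathcal B_{2H}$ has at least $\nu_W/2$ points: if more than half of $W\cap\BH$ lies in $W_1$, translate that part by a point of $(W\setminus W_1)\cap\BH$. So $W$ has at least $(\nu_W/2)^M$ ordered bases in $\mathcal B_{2H}$. There are $O(H^{MD})$ ordered $M$-tuples in $\mathcal B_{2H}$, which proves~\eqref{e:nusum}.

The vector $\alpha_W$ has the law of $G^{-1}g$, for an independent standard Gaussian square matrix $G$ and vector $g$. By Lemma~\ref{l:small}a, $\Prob_A(|\alpha_W|>t)\lesssim1/t$, so $\E_A\min(|\alpha_W|,H^{B+1})\lesssim\log H$. By~\eqref{e:BC}, \eqref{e:poly} and~\eqref{e:nusum}, almost every $A$ satisfies $\sum_W\nu_W^M|\alpha_W|=O(H^{MD}\log^3H)$. At most $\nu_W^m$ matrices $V$ have column space $W$. Therefore
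\begin{equation}\label{e:part3}
\begin{aligned}
\EH[|\hat\alpha|^2;\rank V=M]&\lesssim H^{-Dm+M\max(m-2M,0)}\Bigl(\sum_W\nu_W^M|\alpha_W|\Bigr)^2\\
&\lesssim\begin{cases}H^{D(2M-m)}\log^6H,&m\le2M,\\ H^{-(D-M)(m-2M)}\log^6H,&m>2M.\end{cases}
\end{aligned}
\end{equation}

Matrices of rank below $M$ give $\hat\alpha=0$. Since $M\ge2$, the condition $m\ge2M+1$ implies $m\ge M+3$. Both claims now follow from~\eqref{e:poly}, \eqref{e:part1}, \eqref{e:part2} and~\eqref{e:part3}.\qed

\section{Proof of Proposition~\ref{p:lower}}\label{a:lower}

We use three published results.
\begin{itemize}
\item[(F1)] \cite[Theorem~1]{EW}. Let $M<D$. As $H\to\infty$, the probability that $M$ independent uniform points of $\BH$ form a basis of the lattice of integer points in their span tends to a positive limit.
\item[(F2)] \cite{LPS}. Consider the six rotations of $\R^3$ by $\pm\arccos(-3/5)$ about the coordinate axes. Averaging over them is an operator of norm $\sqrt5/3<1$ on the mean-zero functions in $L^2(S^2)$.
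\item[(F3)] \cite{Cassels}; see also~\cite{Gallagher}. Take a sequence of real intervals whose lengths tend to zero, and rescale each about its center by the same positive factor. Then the set of points lying in infinitely many of the intervals changes only by a null set.
\end{itemize}

In Steps 1--3, $H$ is a large integer, and $A$ is uniformly distributed among the matrices with orthonormal rows.

\paragraph{Step 1: counting subspaces.} We first show that $H^{MD}\lesssim\#\WH\lesssim H^{MD}$. The upper bound is clear. By (F1) and Lemma~\ref{l:small}b, a positive proportion of the $D\times M$ matrices $V$ with columns in $\BH$ are lattice bases as in (F1) and satisfy $\sigma_M(V)\ge cH$. If two of them have the same span, then $V'=VU$ for an integer matrix $U$ with $\|U\|\le\|V'\|/\sigma_M(V)\lesssim1$. So each span occurs $O(1)$ times, which gives the lower bound.

Fix $W\in\WH$. For $W'\in\WH$, let $s_1\ge s_2\ge\cdots$ be the singular values of the orthogonal projection from $W'$ to $W^\perp$. Uniformly in $W$ and $t>0$,
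\begin{align}
\#\{W'\ne W:s_1\le t\}&\lesssim t^MH^{MD},\label{e:s1}\\
\#\{W':s_2\le t\}&\lesssim(t+1/H)H^{MD}\qquad\text{if }D\ge M+2.\label{e:s2}
\end{align}
Indeed, let $v_1,\dots,v_M\in\BH$ span $W'$. If $s_1\le t$ and $W'\neq W$, then these vectors lie within $\sqrt D\,tH$ of $W$ and do not all lie in $W$. So Lemma~\ref{l:slab} gives~\eqref{e:s1}. If $s_2\le t$, choose $c_1v_1+c_2v_2$ orthogonal to the first right singular vector, with $\max(|c_1|,|c_2|)=1$. This vector lies within $O(tH)$ of $W$. Thus, up to exchanging the two indices, $v_2$ lies within $O(tH)$ of the proper subspace $W+\R v_1$. This leaves $O((tH+1)H^{D-1})$ choices for $v_2$ and proves~\eqref{e:s2}.

\paragraph{Step 2: a large weight with positive probability.} We show that
\begin{equation}\label{e:posprob}
\Prob\bigl(a(H)\ge H^{MD}/2\bigr)\gtrsim1 .
\end{equation}
Almost surely $AW$ is a hyperplane in $\R^{M+1}$. Its unit normal $\lambda_W$, defined up to sign, is parallel to $(1,\alpha_W)$. Put $\epsilon=H^{-MD}$, and let $E_W$ be the event that the zeroth coordinate of $\lambda_W$ is at most $\epsilon$ in absolute value. On $E_W$ we have $|\alpha_W|\ge H^{MD}/2$.

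Multiplying $A$ on the left by an independent uniform orthogonal matrix preserves its law and rotates all the $\lambda_W$ together. Hence $\epsilon\lesssim\Prob(E_W)\lesssim\epsilon$. Let $\psi$ be the angle between the lines through $\lambda_W$ and $\lambda_{W'}$. Two central slabs of width $2\epsilon$ at angle $\psi$ meet the unit ball in a common volume $O(\min(\epsilon,\epsilon^2/\sin\psi))$. Therefore
\begin{equation}\label{e:pair}
\Prob(E_W\cap E_{W'})\lesssim\epsilon^2\,\E\frac1{\epsilon+\sin\psi}.
\end{equation}

The map $A\T$ is an isometry. The unit vector $u=A\T\lambda_W$ lies in $W^\perp$, and $A\T\lambda_{W'}$ is orthogonal to $W'$. Hence $\sin\psi\ge|P_{W'}u|$, where $P_{W'}$ is the orthogonal projection onto $W'$. By invariance of $A$ under orthogonal maps fixing $W$ pointwise, $u$ is uniform, up to sign, on the unit sphere of $W^\perp$. The restriction of $P_{W'}$ to $W^\perp$ is the adjoint of the projection in Step~1, so it has the same nonzero singular values.

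If $D=M+1$, then $|P_{W'}u|=s_1$. Since $M\ge2$, \eqref{e:s1} gives $\sum_{W'\ne W}s_1^{-1}\lesssim H^{MD}$.

If $D\ge M+2$, let $u_1,u_2$ be the coordinates of $u$ along the first two singular directions, and put $\delta=1/(2MD)$. Then
\[
\epsilon+\sin\psi\ge\max\bigl(s_1|u_1|,(s_2+\epsilon)|u_2|\bigr)\ge(s_1|u_1|)^{1-\delta}\bigl((s_2+\epsilon)|u_2|\bigr)^\delta .
\]
Writing $u$ as a normalized Gaussian vector shows that $\E|u_1|^{\delta-1}|u_2|^{-\delta}<\infty$. So the expectation in~\eqref{e:pair} is $\lesssim s_1^{\delta-1}(s_2+\epsilon)^{-\delta}$. By~\eqref{e:s1} and $2-2\delta<M$, we have $\sum_{W'\ne W}s_1^{2\delta-2}\lesssim H^{MD}$. We also have $\sum_{W'}(s_2+\epsilon)^{-2\delta}\lesssim H^{MD}$ by~\eqref{e:s2}. Indeed, the terms with $s_2\le1/H$ number $O(H^{MD-1})$ and are each at most $\epsilon^{-2\delta}=H$, and the other terms are summed over dyadic ranges of $s_2$, using $2\delta<1$. The Cauchy--Schwarz inequality now bounds the sum of the expectations by $O(H^{MD})$.

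In both cases $\sum_{W'\ne W}\Prob(E_W\cap E_{W'})\lesssim\epsilon$. The number $S$ of events $E_W$ that occur therefore satisfies $\E S\gtrsim1$ and $\E S^2\lesssim1$. The inequality $\Prob(S>0)\ge(\E S)^2/\E S^2$ proves~\eqref{e:posprob}.

\paragraph{Step 3: from positive probability to probability one.} Let $\mathcal R\subset SO(D)$ consist of the rotations in (F2), acting on any three coordinates. Their entries lie in $\frac15\Z$. Let $SO(D)$ act on $L^2(SO(D))$ by right translation, and let $\mathsf T$ be the mean of the identity and the average over $\mathcal R$. We claim that the norm of $\mathsf T$ on mean-zero functions is at most some $\rho\in(0,1)$.

Suppose that a mean-zero unit vector $\phi$ is moved by at most $\eta$ by each element of $\mathcal R$. Every nontrivial irreducible representation of $SO(3)$ occurs among the mean-zero functions on $S^2$. So by (F2), for each coordinate subgroup $SO(3)$, the vector $\phi$ is within $O(\eta)$ of a vector fixed by that subgroup. Every element of $SO(D)$ is a product of boundedly many rotations in coordinate planes, and so moves $\phi$ by $O(\eta)$. Averaging over $SO(D)$ gives $\eta\gtrsim1$. The claim follows because $\mathsf T$ is positive semidefinite and $\langle\phi-\mathsf T\phi,\phi\rangle$ is a quarter of the average of $\|g\phi-\phi\|^2$ over $g\in\mathcal R$.

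We may take $A$ to be the first $M+1$ rows of a uniform element of $SO(D)$. When $D=M+1$ this fixes the sign of $\det A$, which is harmless, since changing the sign of a row does not change $a$. Let $\phi$ be the indicator of the event in~\eqref{e:posprob}. By Chebyshev's inequality, $\Prob(\mathsf T^j\phi=0)\lesssim\rho^{2j}$. If $\mathsf T^j\phi>0$, then that event holds for $Ag$, where $g$ is a product of at most $j$ elements of $\mathcal R$. Now $\alpha_W(Ag)=\alpha_{gW}(A)$, and $5^jg$ is an integer matrix of norm $5^j$. Hence, uniformly in $j$ and large $H$,
\begin{equation}\label{e:amplify}
\Prob\bigl(a(5^j\sqrt D\,H)<H^{MD}/2\bigr)\lesssim\rho^{2j}.
\end{equation}
Take $H=2^i$ and $j=\lceil\log i/\log(1/\rho)\rceil$. The right side is then summable in $i$, and $5^j$ is bounded by a fixed power of $i$ for $i\ge2$. The Borel--Cantelli lemma and the monotonicity of $a$ give, almost surely, $a(H)\ge H^{MD}(\log H)^{-b}$ for all large $H$.

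For fixed $j$, \eqref{e:amplify} and Fatou's lemma show that $\limsup a(H)/H^{MD}>0$ with probability at least $1-O(\rho^{2j})$. Letting $j\to\infty$, this holds almost surely.

\paragraph{Step 4: general matrices.} Apply the Gram--Schmidt process to the rows of a standard Gaussian matrix $A$, starting from the last row. This gives $A=UA_0$, where $U$ is invertible and upper triangular and $A_0$ is uniform with orthonormal rows. We have $(1,\alpha_W(A)\T)U=U_{00}\,(1,\alpha_W(A_0)\T)$. So $1+|\alpha_W(A)|$ and $1+|\alpha_W(A_0)|$ agree up to factors that depend only on $U$. After increasing $b$ by one, both conclusions of Step~3 hold for Lebesgue-almost every $A$.

\paragraph{Step 5: the limit superior is infinite.} For $1\le i\le M$ let
\[
\Lambda_i(A)=\limsup_{H\to\infty}H^{-MD}\max_{W\in\WH}|\alpha_{W,i}(A)|,
\]
with $H$ running over the integers. By Step~4, $\max_i\Lambda_i>0$ almost everywhere. It remains to show that $\{0<\Lambda_i<\infty\}$ is a null set.

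For almost every $A$, all $\alpha_{W,i}(A)$ are defined and nonzero; put $t_W=1/\alpha_{W,i}(A)$. Let $A(t)$ be obtained by replacing $\ell_i$ with $\ell_i+t\ell_0$. The definition of $\alpha_W$ gives $\alpha_{W,i}(A(t))=1/(t_W-t)$ for $t\ne t_W$. For $\beta>0$, let $\mathcal S_\beta$ be the set of $t$ such that $|t-t_W|\le\beta H^{-MD}$ for infinitely many pairs $(H,W)$ with $W\in\WH$. Discard the countably many points $t_W$. If $\Lambda_i(A(t))>0$, then $t\in\mathcal S_\beta$ for some rational $\beta$. By (F3), almost every such $t$ lies in $\mathcal S_\beta$ for all rational $\beta>0$, and then $\Lambda_i(A(t))=\infty$. Each map $A\mapsto A(t)$ preserves Lebesgue measure, so Fubini's theorem completes the proof.\qed

\section{Proof of Theorem~\ref{t:safe}}\label{a:safe}

The matrix $n\hat C$ converges in law to a nonsingular matrix. So the test discards the weights with probability tending to zero, and the limit law of $\mathcal E_n$ from Appendix~\ref{a:reduce} is unchanged. It suffices to bound a moment of $\mathcal E_n$ of order above $2$.

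Let $\Xi$ be the $M\times m$ matrix with entries $\sqrt n\,(\Q_n^{(j+1)}(Y_i)-\Q_n^{(1)}(Y_i))$, and let $\Xi_0$ be the corresponding row for $Y_0$. All moments of $\Xi$, $\Xi_0$ and the normalized errors of the sample means are bounded in $n$. Since $\hat C=\Xi J\Xi\T/(mn)$, the weights are kept only if $\sigma_M(\Xi)\ge\sqrt{\tau/n}$. In that case $|\hat\alpha|\le\sqrt K|\Xi_0|/\sigma_M(\Xi)$, as in~\eqref{e:alphabound}.

Esseen's inequality~\cite{Esseen} states that a sum of $n$ independent copies of a random vector in $\R^M$ with nonsingular covariance falls in any given unit cube with probability $O(n^{-M/2})$. Add independent uniform variables on $[0,n^{-1/2}]$ to the entries of $\Xi$. Conditioning on the first batch shows that the result has a density bounded uniformly in $n$. By Lemma~\ref{l:small}a and scaling, for $t\le1\le s$ the $M\times m$ matrices with norm $O(s)$ and $\sigma_M=O(t)$ have volume $O(s^{Mm}t^3)$. Hence, for $\sqrt{\tau/n}\le t\le1$ and $s=t^{-1/(4Mm)}$,
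\[
\Prob(\sigma_M(\Xi)\le t)\lesssim s^{Mm}t^3+\Prob(\|\Xi\|>s)\lesssim t^{11/4}.
\]
So $1/\sigma_M(\Xi)$, restricted to the event that the weights are kept, is bounded in $L^{5/2}$. By H\"older's inequality, $\mathcal E_n$ is bounded in $L^{9/4}$.\qed

\end{document}
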